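# The Price of Missing Excitation in Bandit Problems with Side Information and Change Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a $K$-armed bandit problem whose mean rewards are linear in a $d$-dimensional i.i.d. covariate. The coefficients are piecewise constant in time, with at most $S$ pieces in $n$ rounds. We assume bounded coefficients, bounded nondegenerate covariates, Gaussian noise, and a gap between the best arm and the others. Let $D_i$ bound the number of directions in which the oracle rule fails to excite arm $i$. We construct a policy that knows neither $S$ nor the $D_i$ and has regret of order at most $(Sn\sum_i\sqrt{D_i})^{1/2}$, up to a logarithmic factor and an additive term of order $S\ln^2 n$ with a polynomial coefficient. Under persistent excitation its regret is $O(S\ln n)$. A minimax lower bound matches the leading term up to logarithmic factors, provided that one arm is fully excited, $D_i\le d-3$, the gap and the excitation level are polynomially small, and $n/S$ is polynomially large. In this regime the worst-case dependence on the dimension is $d^{1/4}$, whereas bounds that ignore the gap must grow at least like $d^{1/2}$. The upper bounds have counterparts under margin conditions.

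**Keywords:** Multi-armed bandit, side information, persistent excitation, change points, minimax regret, signal detection.

## I. Introduction

A decision maker who learns by acting sees only the consequences of the actions taken. In the bandit problem of Robbins (1952) this has a definite cost: Lai and Robbins (1985) showed that a good policy must pull each inferior arm on the order of $\ln n$ times in $n$ rounds. When a covariate is observed before each decision, as in Woodroofe (1979) and Wang, Kulkarni and Poor (2005), different arms may be best for different covariates. Correct decisions may then supply all the information that is needed.

Goldenshluger and Zeevi (2011) identified the relevant property in a linear model: the inferior sampling rate cannot be bounded unless the oracle rule induces *persistent excitation*. Conversely, excitation gives bounded regret when the best arm leads by a gap [Hao, Lattimore and Szepesvári (2020), Papini et al. (2021)]. It gives logarithmic regret under a margin condition [Goldenshluger and Zeevi (2013)]. With a gap and constant parameters, therefore, only a logarithm is at stake.

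In adaptive control, where the term originates, a main purpose of excitation is to track parameters that change. Here the stakes are higher. Garivier and Moulines (2011) showed that change points force regret of order $\sqrt n$ in the traditional bandit problem, even with fixed gaps. With $S$ stationary pieces, regret of order $\sqrt{Sn}$ is attainable up to logarithms without knowing $S$. See Auer, Gajane and Ortner (2019) for the traditional problem, and Chen et al. (2019) and Wei and Luo (2021) for problems with covariates. These three results make no use of a gap. In dimension $d$ their bounds must therefore be at least of order $\sqrt{dSn}$, by the stationary lower bound of Chu et al. (2011) applied to each piece. Change detection policies under detectability assumptions are studied by Wu, Iyer and Wang (2018) and Besson et al. (2022).

This paper determines how the cost of change points depends on the excitation that is missing. Let $D_i$ be the number of small eigenvalues of the information matrix that the oracle rule generates for arm $i$. With a gap, and in the parameter range of Corollary 1 below, the minimax regret is

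$$
\Big(Sn\sum_{i=1}^K\sqrt{D_i}\Big)^{1/2} \tag{1}
$$

up to logarithmic factors, unless all $D_i$ vanish. If they all vanish, the regret is $O(S\ln n)$. Thus one unexcited direction raises the worst-case regret from $\ln n$ to $\sqrt n$, while $D$ unexcited directions in an arm cost only a further factor $D^{1/4}$. To our knowledge, neither this dependence on excitation nor the exponent $1/4$ has been established before.

The exponent appears because a policy need not keep estimating the coefficients it does not see. It only has to test whether they have moved, and a test in dimension $D$ needs on the order of $\sqrt D$ observations where an estimate needs $D$. This contrast is familiar in regression [Ingster, Tsybakov and Verzelen (2010), Kong and Valiant (2018)], and Foster, Krishnamurthy and Luo (2019) used it for model selection in bandits. For the upper bound we arrange tests whose chance of detecting a change is at least proportional to the loss that the change causes. For the lower bound we show that a policy gains only a logarithmic factor by choosing adaptively the covariates at which it experiments.

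## II. Formulation and Main Results

### A. Description of the model.

Let $K\ge2$ and $n\ge3$. In round $t\le n$ the decision maker observes $X_t\in\mathbb R^d$, selects an arm $\pi_t\in\{1,\dots,K\}$, and receives $Y_t=Y_t^{(\pi_t)}$, where

$$
Y_t^{(i)}=\theta_{t,i}^TX_t+\varepsilon_t^{(i)},\qquad \|\theta_{t,i}\|\le1 .
$$

The $\varepsilon_t^{(i)}$ are i.i.d. standard normal and independent of the covariates. The choice $\pi_t$ may depend on past observations, on $X_t$, and on independent randomization. The *configurations* $\theta_t=(\theta_{t,1},\dots,\theta_{t,K})$ form an unknown deterministic sequence with at most $S$ *pieces*, meaning that $\theta_{t+1}\ne\theta_t$ for at most $S-1$ values of $t$. The *loss* in round $t$ is $\max_i\theta_{t,i}^TX_t-\theta_{t,\pi_t}^TX_t$, and the *regret* $R_n(\pi)$ is the expected total loss.

For a configuration $\theta$, define the lead of arm $i$ and the lead of the best arm by

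$$
g_i(\theta,x)=\theta_i^Tx-\max_{j\ne i}\theta_j^Tx,\qquad g(\theta,x)=\max_i g_i(\theta,x).
$$

Fix $\lambda,\eta\in(0,1]$.

**(A)** The $X_t$ are i.i.d. with distribution $P_X$, $\|X_t\|\le1$, and $\mathbb E X_tX_t^T\succeq\lambda I$.

**(B)** For every $t$, $g(\theta_t,X_t)\ge\eta$ almost surely.

Put $W=Kd/(\lambda\eta)$, so that $W\ge2$. Matrix norms are operator norms. Unless stated otherwise, $c$ and $C$ denote positive absolute constants whose values may vary.

### B. A measure of missing excitation.

*Definition 1:* **(excitation deficiency)** Let

$$
Q_i(\theta)=\mathbb E\big[XX^T\mathbf 1\{g_i(\theta,X)>0\}\big]
$$

be the information about arm $i$ that the oracle rule collects in one round. The *deficiency* $D_i(\theta)$ is the number of eigenvalues of $Q_i(\theta)$ that are smaller than $\lambda$.

Persistent excitation at level $\lambda$ means that all deficiencies vanish. In the traditional bandit problem, where $d=1$ and $X_t\equiv1$, every inferior arm has deficiency one. In general, an arm that is never best has deficiency $d$.

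For $\mathbf D=(D_1,\dots,D_K)$ let $R_n^*(S,\mathbf D)=\inf_\pi\sup R_n(\pi)$. The supremum is over all $P_X$ and all sequences with at most $S$ pieces that satisfy (A), (B), and $D_i(\theta_t)\le D_i$ for all $i$ and $t$.

### C. A lower bound on the regret.

*Theorem 1:* Let $d\ge4$, $S\ge2$, $D_1=0$, and $D_2,\dots,D_K\in\{0,\dots,d-3\}$. Suppose that

$$
\lambda\le\frac1{8K^5d^2},\qquad \eta\le\frac1{4K^2d^{3/2}},\qquad n\ge \frac{CSK\sqrt d}{\eta^2}.
$$

Then

$$
R_n^*(S,\mathbf D)\ \ge\ c\,\Big(Sn\sum_{i:\,D_i\ge1}\max\Big\{1,\sqrt{D_i/\ln n}\Big\}\Big)^{1/2}.
$$

*Remark:* The proof uses one covariate distribution for each $\mathbf D$. The bound therefore also holds for policies that know $P_X$.

### D. A policy and its regret.

Set

$$
\rho_0=\frac{\lambda\eta^3}{48},\qquad J=\Big\lceil\log_2\frac{800K\sqrt d}{\rho_0}\Big\rceil,\qquad \kappa=\lambda2^{-J},
$$

$$
L=\lceil24\ln n\rceil,\qquad \tau=2K\lceil W^{C_0}\ln n\rceil,
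$$

where $C_0$ is a large absolute constant. Then $J\le C\ln W$ and $2^{J+1}L\le\tau/2$.

Time is divided into *blocks* of $\tau$ rounds. Arms are chosen arbitrarily in a final incomplete block. An *episode* consists of one calibration block followed by monitoring blocks.

**Calibration block.** In the first half, pull each arm $\tau/(2K)$ times in a fixed order. Let $\hat\theta_i$ be a least squares estimate for arm $i$, projected onto the unit ball. Define

$$
\hat\Delta_i(x)=\max_j\hat\theta_j^Tx-\hat\theta_i^Tx,\qquad w_i(x)=\frac{\eta}{\eta+\hat\Delta_i(x)},
$$

and, with $\hat\theta$ held fixed,

$$
\bar Q_i=\mathbb E\big[XX^T\mathbf 1\{g_i(\hat\theta,X)\ge\eta/2\}\big],\qquad G_i=\mathbb E\big[w_i(X)XX^T\big].
$$

In the second half, pull arm 1 and use the covariates to form the empirical versions $\hat Q_i$ and $\hat G_i$ of these matrices.

Let $\mathcal N_i$ be the span of the eigenvectors of $\hat Q_i$ with eigenvalues below $\lambda/2$. Put $\hat D_i=\dim\mathcal N_i$ and $\hat H=\sum_i\hat D_i^{1/2}$. Choose a matrix $U_i$ whose columns form a basis of $\mathcal N_i$ with $U_i^T\hat G_iU_i=I$. If this is impossible, take any basis.

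**Monitoring block $b$.** Let $\hat H_b$ be the current value of $\hat H$, and let $k_b$ be one plus the number of earlier blocks with an alarm. Put

$$
A_b=k_b+\sum_{b'\le b}\hat H_{b'},\qquad q_b=\min\Big\{1,\ \frac{\hat H_b}{\eta}\sqrt{\frac{\tau k_b}{JA_b}}\Big\},
$$

where the sum is over the monitoring blocks of all episodes so far. Every round is *ordinary* unless it is a probe as defined below. In an ordinary round, pull the *greedy* arm, which maximizes $\hat\theta_i^TX_t$.

1. *Passive test.* Let $r_i$ be the average of $\mathbf 1\{g_i(\hat\theta,X_t)\ge\eta/2\}X_t(Y_t-\hat\theta_i^TX_t)$ over the first half of the block. Raise an alarm if $\|r_i\|>2\kappa$ for some $i$.

2. *Inspection.* With probability $q_b$, independently of the passive test, carry out an inspection in the second half. Choose arm $i$ with probability $\hat D_i^{1/2}/\hat H$. Independently choose $j\in\{1,\dots,J\}$ with probability $2^{-j}$; with the remaining probability, run no trials. A *trial* lasts $2m$ rounds, where $m=2^j$. Each of these rounds is, with probability $w_i(X_t)$, a *probe*, in which arm $i$ is pulled. Put $Z_t=U_i^TX_t(Y_t-\hat\theta_i^TX_t)$ in a probe and $Z_t=0$ otherwise. Let $\bar Z'$ and $\bar Z''$ be the averages over the two halves of the trial. The trial is *positive* if
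$$
\bar Z'^T\bar Z''>50\,\hat D_i^{1/2}/m,
$$
and *negative* otherwise. Repeat trials until the negative ones outnumber the positive ones. If this has not happened after $L$ trials, stop and raise an alarm.

3. *Restart.* The episode ends with this block if an alarm was raised. If an inspection took place, the episode also ends with probability $\eta/\tau$, independently of everything else. We call this a *spontaneous restart*.

Denote this policy by $\hat\pi$. Its inputs are $n,K,d,\lambda,\eta$. The weights $w_i$ are a form of the inverse gap weighting of Abe and Long (1999). Random checks at several scales, at a rate that grows with the number of detected changes, follow Auer, Gajane and Ortner (2019).

*Theorem 2:* Let (A) and (B) hold.

(a) Put $H_n=\sum_{t=1}^n\sum_{i=1}^K\sqrt{D_i(\theta_t)}$. Then

$$
R_n(\hat\pi)\le C\sqrt{SH_n\ln W}+SW^C\ln^2n .
$$

If $H_n=0$, then $R_n(\hat\pi)\le SW^C\ln n$.

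(b) Put $H_n'=\sum_{t=1}^n\#\{i:D_i(\theta_t)\ge1\}$. A variant $\hat\pi'$ with the same inputs satisfies

$$
R_n(\hat\pi')\le C\sqrt{SH_n'\ln W}+SW^{Cd}\ln^2n .
$$

Combining the two theorems gives the precise form of (1).

*Corollary 1:* Let the conditions of Theorem 1 hold, and suppose that $H=\sum_i\sqrt{D_i}>0$. If $n\ge SW^C\ln^4n$, then

$$
c\,(\ln n)^{-1/4}\sqrt{SnH}\ \le\ R_n^*(S,\mathbf D)\ \le\ C\sqrt{SnH\ln W}.
$$

If $n\ge SW^{Cd}\ln^4n$ and $H'=\#\{i:D_i\ge1\}$, then

$$
c\sqrt{SnH'}\ \le\ R_n^*(S,\mathbf D)\ \le\ C\sqrt{SnH'\ln W}.
$$

*Remarks:*

1) Always $H_n\le nK\sqrt d$, and Theorem 1 allows $D_2=\dots=D_K=d-3$. Hence, in the range of the first display, the minimax regret with no excitation assumption is $d^{1/4}\sqrt{KSn}$ up to logarithmic factors.

2) The fourth root is significant when $\ln n$ is small compared with the deficiencies, for example when $n$ is polynomial in $d$. The second display shows that the $\ln n$ in Theorem 1 cannot be deleted. Over exponentially long horizons a policy can wait for nearly identical covariates, and the test becomes one-dimensional.

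3) We have not optimized the powers of $W$, and we make no optimality claim for shorter horizons.

### E. Covariates without a gap.

For continuous covariates it is customary to replace (B) by a margin condition. Let $\alpha>0$ and $M\ge1$.

**(B′)** For every $t$ and every $u>0$, $\mathbb P\{g(\theta_t,X_t)<u\}\le(Mu)^\alpha$.

*Theorem 3:* Let (A) and (B′) hold, with $\lambda,\alpha,M$ known.

(a) If $S$ is known, there is a policy with

$$
R_n(\pi)\le C_\alpha\sqrt{S(n+H_n)\ln W_1}+SW_1^{C_\alpha},\qquad W_1=\frac{KdM\ln n}{\lambda},
$$

where $C_\alpha$ depends only on $\alpha$.

(b) If $\alpha\ge1$, there is a policy, not depending on $S$, such that $R_n(\pi)\le S(KdM/\lambda)^C\ln n$ whenever $H_n=0$.

*Remark:* Assumption (B) implies (B′) with $M=1/\eta$ and any $\alpha$. Theorem 1 therefore applies to these margin classes as well.

## III. Proofs

Throughout, $\mathcal K(\cdot,\cdot)$ denotes the Kullback–Leibler divergence.

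### A. The key lemma.

Let $X_1,\dots,X_n$ be i.i.d., and let $\xi_t=\xi(X_t)\in\mathbb R^D$ satisfy

$$
\|\xi_t\|^2\le D,\qquad \mathbb E e^{w^T\xi_t}\le e^{\|w\|^2/2}\quad\text{for all }w. \tag{2}
$$

An observer sees the $X_t$ one at a time. After seeing $X_t$, the observer may *request* a response, on the basis of all observations so far and independent randomization. Under $\mathbb P_0$ the response is a standard normal variable $\varepsilon_t$. Under $\mathbb P_1$ it is $\gamma V^T\xi_t+\varepsilon_t$, where $V$ is unobserved, independent of everything else, and uniform on $\{-1,1\}^D$. We regard $\mathbb P_0$ and $\mathbb P_1$ as distributions of the observer's data.

*Lemma 1:* Let $\Lambda=\min\{D,\ln n\}$, $0<\gamma\le D^{-3/2}$ and $c_0=1/200$. If the observer makes at most $N$ requests, where $N\le c_0/(\gamma^2\sqrt{D\Lambda})$, then $\mathcal K(\mathbb P_1,\mathbb P_0)\le1/8$.

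*Remark:* We bound the progress of a test by the amount that has been learned about $V$. This idea is used by Acharya et al. (2022) for interactive testing of discrete distributions.

*Proof of Lemma 1:* Let $B\succeq0$, let $0<u\le1/(4\|B\|)$, and let $z$ be an independent standard normal vector. By (2),

$$
\mathbb E e^{u\xi^TB\xi}=\mathbb E e^{\sqrt{2u}\,z^TB^{1/2}\xi}\le\mathbb E e^{uz^TBz}=\det(I-2uB)^{-1/2}\le e^{2u\,\mathrm{tr}B}. \tag{3}
$$

Take $u=1/(4\|B\|)$ and apply Jensen's inequality. Together with the trivial bound $\xi^TB\xi\le D\|B\|$, this gives

$$
\mathbb E\max_{t\le n}\xi_t^TB\xi_t\le2\,\mathrm{tr}B+4\Lambda\|B\|. \tag{4}
$$

From now on expectations are taken under the alternative. Let $\nu_k$ be the posterior distribution of $V$ after the first $k$ responses, or after all responses if there are fewer than $k$. The posterior does not change between requests. Let $\mu_k$ and $B_k$ be its mean and second moment matrix, and put $I_k=\mathbb E\mathcal K(\nu_k,\nu_0)$.

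The vector $V$ satisfies (2), and hence (3). Apply the inequality $\int f\,d\nu_k\le\mathcal K(\nu_k,\nu_0)+\ln\int e^fd\nu_0$ with $f(v)=\mu_k^Tv$, and with $f(v)=(w^Tv)^2/4$ for unit vectors $w$. We obtain

$$
\mathbb E\|\mu_k\|^2\le2I_k,\qquad \mathbb E\|B_k\|\le2+4I_k. \tag{5}
$$

Let $\xi_{(k)}$ be the value of $\xi_t$ at the $k$-th request, or zero if there is none. Put $a_k=\gamma^2\mathbb E\,\xi_{(k)}^TB_{k-1}\xi_{(k)}$ and $a=\sum_{k\le N}a_k$. The conditional mutual information between $V$ and the $k$-th response is at most the average divergence of $\mathcal N(\gamma V^T\xi_{(k)},1)$ from $\mathcal N(0,1)$. Thus $I_k-I_{k-1}\le a_k/2$, and so $I_k\le a/2$.

The covariates arriving after request $k-1$ are independent of the history up to that request. We may therefore apply (4) conditionally on this history. Since $\mathrm{tr}B_{k-1}=D$, (5) yields

$$
a_k\le\gamma^2(2D+8\Lambda+16\Lambda I_{k-1})\le\gamma^2(10D+8\Lambda a).
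$$

Summing over $k$ and using $8N\gamma^2\Lambda\le8c_0\le1/2$, we find

$$
a\le20N\gamma^2D. \tag{6}
$$

Given the past and the current covariate, the $k$-th response is a normal mixture. Let $V,V'$ be independent draws from $\nu_{k-1}$. The $\chi^2$ divergence of the mixture from $\mathcal N(0,1)$ is

$$
\mathbb E_{V,V'}\exp\{\gamma^2(V^T\xi_{(k)})(V'^T\xi_{(k)})\}-1\le\gamma^2(\mu_{k-1}^T\xi_{(k)})^2+\gamma^4(\xi_{(k)}^TB_{k-1}\xi_{(k)})^2 .
$$

Here we used $e^x\le1+x+x^2$ for $|x|\le\gamma^2D^2\le1$.

By (4) and (5), the first term has mean at most $6\gamma^2\Lambda a$. Since $\xi^TB_{k-1}\xi\le D^2$, the second has mean at most $\gamma^2D^2a_k\le a_k/D$. The chain rule, the inequality $\mathcal K\le\chi^2$, and (6) now give

$$
\mathcal K(\mathbb P_1,\mathbb P_0)\le6N\gamma^2\Lambda a+a/D\le120c_0^2+20c_0<1/8.\qquad\blacksquare
$$

### B. Proof of Theorem 1

We first construct the covariates and configurations. We then bound the regret over one period of time, and finally concatenate periods.

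*Step 1: Construction.* Write $\mathbb R^d=\mathbb R^2\times\mathbb R\times\mathbb R^{d-3}$. Let $F_i$ be a set of $D_i$ coordinates of the last factor, and put $u_i=(\cos(2\pi i/K),\sin(2\pi i/K))$. The covariate is drawn as follows.

- With probability $1/2$ it is of type $0$: $X=d^{-1/2}(0,1,z)$, with $z$ uniform on $\{-1,1\}^{d-3}$.
- For each $l=1,\dots,K$, with probability $1/(2K)$ it is of type $l$: $X=(u_l/2,0,0)\pm e/(2K^2\sqrt d)$. The sign is fair, and $e$ is uniform among the coordinate vectors of $\mathbb R^d$ outside $F_l$.

Let $\Delta_1=0$. For $i\ge2$, let $\Delta_i/\eta$ be the largest odd integer not exceeding $\max\{1,\sqrt{D_i}\}$, so that $\Delta_i\ge\eta\sqrt{D_i}/3$. The base configuration is

$$
\theta^{(0)}_i=(u_i/2,\,-\sqrt d\,\Delta_i,\,0).
$$

For $D_i\ge1$ and $v\in\{-1,1\}^{D_i}$, obtain $\theta^{(i,v)}$ from $\theta^{(0)}$ by adding $4\eta\sqrt d\,v$ to the coordinates $F_i$ of arm $i$. All coefficient vectors have squared norm at most $1/4+17\eta^2d^2\le1$.

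In all these configurations, arm $l$ leads at covariates of type $l$ by at least

$$
\tfrac14\big(1-\cos(2\pi/K)\big)-K^{-2}\ge K^{-2}\ge\eta\sqrt d.
$$

At covariates of type $0$, arm 1 has mean zero. All other means are odd multiples of $\eta$, and at most one of them is positive. Hence (B) holds.

The covariates of type $l$ contribute to $Q_l$ at least $(8K^5d^2)^{-1}$ times the projection onto the coordinates outside $F_l$. The deficiency of arm $l$ is therefore at most $D_l$. Since $D_1=0$, (A) holds as well.

Fix $i$ with $D_i\ge1$, and let $\xi$ be $\sqrt d$ times the restriction of $X$ to $F_i$. This vector satisfies (2). Passing from $\theta^{(0)}$ to $\theta^{(i,v)}$ adds $4\eta v^T\xi$ to the mean of arm $i$ and changes nothing else. Moreover, $\xi=0$ at covariates of type $i$. We call a pull of arm $i$ at a covariate of any other type a *request*. Under $\theta^{(0)}$, each request incurs a loss of at least $\Delta_i$.

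*Step 2: One period.* For $D_i\ge1$ put

$$
h_i=\max\{1,\sqrt{D_i/\ln n}\},\qquad N_i=\frac{c_0h_i}{16\eta^2D_i}.
$$

Then $N_i$ is the bound on the number of requests in Lemma 1 with $\gamma=4\eta$. Let $h=\sum_{i:D_i\ge1}h_i$, which we may assume is positive.

Consider a period of $m\ge Ch/\eta^2$ rounds, with the configurations before it already fixed. Put $r=\sqrt{mh}$ and $T_i=\lceil r/(\eta\sqrt{D_i})\rceil$. If $C$ is large, then $r\ge h/\eta$ and $3\cdot10^4\le T_i\le m$. The period contains at least $m\eta\sqrt{D_i}/(4r)$ disjoint windows of length $T_i$. Fix such a family of windows for each $i$, and consider the policy's behavior when $\theta^{(0)}$ is in force throughout the period.

*Case (i).* For every $i$, each of its windows contains on average more than $N_i/4$ requests of arm $i$. Then the regret in the period is at least

$$
\sum_{i:D_i\ge1}\frac{\eta\sqrt{D_i}}3\cdot\frac{m\eta\sqrt{D_i}}{4r}\cdot\frac{N_i}4=\frac{c_0}{768}\,r .
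$$

*Case (ii).* For some $i$, some window contains on average at most $N_i/4$ requests of arm $i$. Let $E$ be the event that it contains at most $N_i$ of them. Then $\mathbb P_0(E)\ge3/4$.

Now switch to $\theta^{(i,V)}$, with $V$ uniform, from the start of this window to the end of the period. The event $E$ is determined by an observer who simulates the policy in the window and stops it just before its number of requests would exceed $N_i$. The earlier history and the noise in all other pulls serve as independent randomization. Lemma 1 and Pinsker's inequality give $\mathbb P_1(E)\ge1/2$.

Put $y_t=\mathbf 1\{X_t\text{ is of type }0\}(4\eta V^T\xi_t-\Delta_i)_+$. Given $V$, these variables are i.i.d., with $y_t\le4\eta D_i$ and $\mathbb Ey_t^2\le8\eta^2D_i$. A sum of $D_i$ independent signs has mean absolute value at least $\sqrt{D_i/3}$, by Hölder's inequality and its fourth moment. Hence

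$$
\mathbb Ey_t\ge\tfrac12\big(2/\sqrt3-1\big)\eta\sqrt{D_i}\ge\eta\sqrt{D_i}/14 .
$$

By Chebyshev's inequality, the sum of $y_t$ over the window is at least $T_i\eta\sqrt{D_i}/28\ge r/28$ with probability at least $3/4$. Every round without a request has loss at least $y_t$. So with probability at least $1/4$, the loss in the window is at least

$$
\frac r{28}-4\eta D_iN_i\ge\frac r{28}-\frac h{800\eta}\ge\frac r{50}.
$$

Thus the regret in the period is at least $r/200$ for some fixed value of $V$.

*Step 3: Concatenation.* Take $p=\lfloor S/2\rfloor$ periods of length $m=\lfloor n/p\rfloor$. Since $h\le K\sqrt d$, the assumption on $n$ gives $m\ge Ch/\eta^2$. Apply Step 2 to the periods in order, and keep the last configuration in any remaining rounds. This produces a deterministic sequence with at most $2p\le S$ pieces and regret at least $cp\sqrt{mh}\ge c\sqrt{Snh}$. ∎

### C. Proof of Theorem 2

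For later use, we carry out Steps 1–5 under (A) and the following weakening of (B):

$$
\mathbb P\{g(\theta_t,X_t)<\eta\}\le\zeta\le\lambda/4\quad\text{for all }t. \tag{7}
$$

Call $x$ a *close call* if $g(\hat\theta,x)<\eta/2$. Let $\Delta(x)$ be the loss of the greedy arm under the current configuration $\theta$, and define

$$
\ell(x)=\Delta(x)\,\mathbf 1\{x\text{ is not a close call, or }g(\theta,x)\ge\eta\}+\eta\,\mathbf 1\{x\text{ is a close call and }g(\theta,x)\ge\eta\}.
$$

We charge $\ell(X_t)$ in each ordinary round of a monitoring block, and the actual loss in every other round. No round is charged more than 3. Let $\tilde R$ be the expected total charge. Under (B) we have $R_n(\hat\pi)\le\tilde R$. We shall prove that

$$
\tilde R\le C\sqrt{JSH_n}+SW^C\tau^2. \tag{8}
$$

*Step 1: Classification of blocks.* A block is *clean* if the configuration is constant on it. In a clean block with configuration $\theta$, write

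$$
v_i=\theta_i-\hat\theta_i,\qquad \rho_i=v_i^TG_iv_i,\qquad \rho=\sum_i\rho_i .
$$

Note that $\|v_i\|\le2$ and $(\lambda\eta/3)I\preceq G_i\preceq I$.

A monitoring block is *fresh* if the configuration is constant from the start of its episode to the end of the block. Otherwise it is *stale*. A *failure* is any of the following events, for some $i$:

- in a calibration block, $\|\hat Q_i-\bar Q_i\|>\kappa$ or $\|\hat G_i-G_i\|>\kappa$;
- in a clean calibration block, $\|v_i\|>\kappa$;
- in a clean monitoring block, $\|r_i-\bar Q_iv_i\|>\kappa$;
- in a fresh block, an inspection raises an alarm.

Given a past without failures, a block fails with probability at most $n^{-2}$. For the first three events, apply the sub-Gaussian Hoeffding inequality to each coordinate, using $1/\kappa\le W^C$ and taking $C_0$ large. For the least squares estimate it suffices that the empirical second moment matrix be at least $\lambda I/2$ and that the average of $X_t\varepsilon_t^{(i)}$ have norm at most $\kappa\lambda/2$. The fourth event is treated in Step 3.

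Blocks after the first failure therefore contribute at most 3 to $\tilde R$. From now on we count only blocks that begin before any failure has occurred.

We divide the clean monitoring blocks into three kinds:

- *accurate*, if $\rho\le\rho_0$;
- *exposed*, if $\rho>\rho_0$ and $\|\bar Q_iv_i\|>3\kappa$ for some $i$;
- *hidden*, otherwise.

Since the sequence of configurations is deterministic, all these labels are determined by the history before the block.

A fresh block has $\|v_i\|\le\kappa$ for all $i$. It is therefore accurate, and it has no alarm unless it fails. At most $S-1$ episodes contain a stale block. Consequently at most $S$ blocks have an alarm, and $k_b\le S$. An exposed block either fails or has a passive alarm, so there are at most $S$ exposed blocks. Fewer than $S$ blocks are not clean.

In an accurate block $\|v_i\|^2\le3\rho_0/(\lambda\eta)=\eta^2/16$. Hence, for all $i$ and $\|x\|\le1$,

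$$
|g_i(\theta,x)-g_i(\hat\theta,x)|\le\eta/2. \tag{9}
$$

By (7) and (9), $\bar Q_i\succeq Q_i(\theta)-(\lambda/4)I$, and so $\hat Q_i\succeq Q_i(\theta)-(\lambda/2)I$. Therefore

$$
\hat D_i\le D_i(\theta)\quad\text{in accurate blocks.} \tag{10}
$$

*Step 2: The charge in ordinary rounds.* By (9), $\ell\equiv0$ in accurate blocks. We claim that in every clean monitoring block

$$
\mathbb E\,\ell(X)\le18\rho/\eta. \tag{11}
$$

Put $f(x)=\sum_lw_l(x)(v_l^Tx)^2$, so that $\mathbb Ef(X)=\rho$. Let $j$ be the greedy arm at $x$. Since $w_j(x)=1$, for every $i\ne j$ we have

$$
2f(x)\ge w_i(x)\big((v_i-v_j)^Tx\big)^2. \tag{12}
$$

Suppose that the first term of $\ell(x)$ is positive, and let $i$ be a best arm. Then $(v_i-v_j)^Tx=\Delta(x)+\hat\Delta_i(x)$. Either $\hat\Delta_i(x)\ge\eta/2$ or $\Delta(x)\ge\eta$, and in both cases $\Delta(x)+\hat\Delta_i(x)\ge(\eta+\hat\Delta_i(x))/3$. Thus (12) gives $\Delta(x)\le6f(x)/\eta$.

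Suppose that the second term is positive. If $j$ is not the best arm, then $\eta\le\Delta(x)\le6f(x)/\eta$. If $j$ is the best arm, let $i$ be the runner-up under $\hat\theta$. Then $(v_j-v_i)^Tx\ge\eta/2$ and $w_i(x)\ge2/3$, so (12) gives $\eta\le12f(x)/\eta$. This proves (11).

*Step 3: Cost and power of an inspection.* Consider a clean block. Since $\kappa\le\lambda\eta/6$, we have $\frac12G_i\preceq\hat G_i\preceq\frac32G_i$, and hence $\frac23I\preceq U_i^TG_iU_i\preceq2I$.

In a trial, the $Z_t$ are i.i.d. with mean $U_i^TG_iv_i$ and second moment matrix at most $5U_i^TG_iU_i\preceq10I$. Put $s_i=\|U_i^TG_iv_i\|^2$, with $s_i=0$ if $\hat D_i=0$, and put $y=\hat D_i^{1/2}/m$. The statistic $\bar Z'^T\bar Z''$ has mean $s_i$ and variance at most

$$
\frac{20s_i}m+\frac{100\hat D_i}{m^2}\le20s_iy+100y^2 .
$$

By Chebyshev's inequality, a trial is positive with probability at most $1/4$ if $s_i\le y$. It is positive with probability at least $3/4$ if $s_i\ge200y$.

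The number of positive trials minus the number of negative ones is a simple random walk, stopped at $-1$. If $s_i\le y$, the expected number of trials is at most 2, and an alarm has probability at most $e^{-L/8}\le n^{-3}$. If $s_i\ge200y$, an alarm has probability at least $2/3$.

Let $\Pi_i$ be the projection onto $\mathcal N_i$ that is orthogonal for the inner product given by $G_i$. The bounds on $U_i^TG_iU_i$ show that $s_i$ lies between $\frac23\|\Pi_iv_i\|_{G_i}^2$ and $2\|\Pi_iv_i\|_{G_i}^2$. As $G_i\preceq I$, it follows that

$$
\tfrac23\big(\rho_i-\mathrm{dist}(v_i,\mathcal N_i)^2\big)\le s_i\le2\|v_i\|^2\le8, \tag{13}
$$

where the distance is Euclidean.

In a fresh block, $s_i\le2\kappa^2\le2^{-J}\le y$. This gives the failure bound needed in Step 1. The expected number of rounds spent in trials is at most $\sum_j2^{-j}\cdot2^{j+1}\cdot2=4J$. Each such round has expected probe loss at most $\mathbb E\,w_i(X)(\hat\Delta_i(X)+2\kappa)\le\eta$. Thus

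$$
\text{an inspection in a fresh block has expected probe loss at most }4\eta J. \tag{14}
$$

In a hidden block, $\|\hat Q_iv_i\|\le5\kappa$ for every $i$. Therefore

$$
\mathrm{dist}(v_i,\mathcal N_i)^2\le(10\kappa/\lambda)^2\le\rho_0/(8K). \tag{15}
$$

By (13), $\sum_is_i\ge\rho/2$; in particular $\hat H\ge1$. Put $s_0=\rho_0/(4K)$. The arms with $s_i\ge s_0$ contribute at least $\rho/4$ to this sum.

For such an arm, take the least $j$ with $200\hat D_i^{1/2}2^{-j}\le s_i$. The definition of $J$ and the bound $s_i\le8$ give $1\le j\le J$ and $2^{-j}\ge s_i/(400\hat D_i^{1/2})$. Summing over these arms, we obtain

$$
\mathbb P\{\text{alarm}\mid\text{past, inspection}\}\ge\frac23\sum_{i:s_i\ge s_0}\frac{\hat D_i^{1/2}}{\hat H}\cdot\frac{s_i}{400\hat D_i^{1/2}}\ge\frac{\rho}{2400\,\hat H}. \tag{16}
$$

*Step 4: Total discrepancy in hidden blocks.* Write $\rho(b)$ for the value of $\rho$ in block $b$. Let $p_b$ be the conditional probability of an alarm in that block, given the past. By (16), the definition of $q_b$, and $\hat H_b\le W$, every hidden block satisfies

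$$
\rho(b)\le Cp_b\Big(W+\eta\sqrt{\frac{JA_b}{\tau k_b}}\Big).
$$

The factor in parentheses is determined by the past. In expectations we may therefore replace $p_b$ by the indicator of an alarm.

Blocks with an alarm have distinct values of $k_b\le S$, and $\sum_{k\le S}k^{-1/2}\le2\sqrt S$. Let $A$ be the last, and largest, value of $A_b$. Using also $A_b\ge k_b$ and $J\le\tau$, we get

$$
\mathbb E\sum_{\rm hidden}\rho(b)\le CSW+C\eta\sqrt{JS/\tau}\;\mathbb E\sqrt A,\qquad \mathbb E\sum_{\rm hidden}\frac{\rho(b)}{\sqrt{A_b}}\le CW\sqrt S. \tag{17}
$$

By (10), accurate blocks contribute at most $H_n/\tau$ to $A$. The counts in Step 1 then give

$$
A\le A^\circ+\frac W{\rho_0}\sum_{\rm hidden}\rho(b),\qquad A^\circ=H_n/\tau+3SW.
$$

Dividing by $\sqrt A$ when $A>A^\circ$, we see that in all cases

$$
\sqrt A\le\sqrt{A^\circ}+\frac W{\rho_0}\sum_{\rm hidden}\frac{\rho(b)}{\sqrt{A_b}} .
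$$

The second inequality in (17) yields $\mathbb E\sqrt A\le\sqrt{H_n/\tau}+W^C\sqrt S$. Substituting this in the first, we obtain

$$
\mathbb E\sum_{\rm hidden}\rho(b)\le\frac{C\eta}\tau\sqrt{JSH_n}+SW^C. \tag{18}
$$

*Step 5: Adding the charges.* Ordinary rounds of accurate blocks are not charged. By (11) and (18), ordinary rounds of hidden blocks contribute at most $C\sqrt{JSH_n}+SW^C\tau$. Exposed blocks, blocks that are not clean, and the incomplete block contribute at most $CS\tau$.

There are at most $2S+1$ calibration blocks other than those following a spontaneous restart in a fresh block. They also contribute at most $CS\tau$.

By (14), an inspection in a fresh block costs on average at most $4\eta J+(\eta/\tau)2\tau\le6\eta J$. This includes the calibration after a possible spontaneous restart. By (10) and the inequality $\sum_bx_b/\sqrt{x_1+\dots+x_b}\le2\sqrt{\sum_bx_b}$,

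$$
6\eta J\sum_{\rm fresh}q_b\le6\sqrt{J\tau S}\sum_{\rm fresh}\frac{\hat H_b}{\sqrt{A_b}}\le12\sqrt{JSH_n}.
$$

An inspection in a stale block ends its episode with probability at least $\eta/\tau$, and fewer than $S$ episodes contain stale blocks. The expected number of such inspections is thus at most $S\tau/\eta$. The probes of each one lose at most $\tau$.

Adding these contributions proves (8), and with it the first assertion of (a).

Now let $H_n=0$. By (10), accurate blocks contain no inspections, so they carry no charge. There are then at most $2S+1$ calibration blocks, and (18) bounds the expected number of hidden blocks by $SW^C/\rho_0$. Hence

$$
\mathbb E\,\#\{\text{blocks that are not accurate monitoring blocks}\}\le SW^C. \tag{19}
$$

It follows that $\tilde R\le SW^C\tau$, which gives the second assertion of (a).

*Step 6: Proof of (b).* The variant $\hat\pi'$ uses $\tau=2K\lceil W^{C_0d}\ln n\rceil$ and $\hat H=\#\{i:\hat D_i\ge1\}$, and its inspections are changed as follows.

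Choose $i$ uniformly among the arms with $\hat D_i\ge1$, and choose $j$ as before. Let $x$ be the first covariate in the second half of the block, and continue with probability $w_i(x)$. From then on, probe arm $i$ exactly when $\|X_t-x\|\le\kappa$. A trial consists of $2m$ probes. It uses the scalars $Z_t=Y_t-\hat\theta_i^TX_t$ and the threshold $50/m$. The stopping rule is unchanged, except that the inspection is abandoned if the block ends first.

Steps 4 and 5 use Step 3 only through (14) and (16). It suffices to verify these two statements and the bound on false alarms.

Given $x$, the analysis of trials in Step 3 applies with dimension one and

$$
s_i(x)=\big(v_i^T\mathbb E[X\mid\|X-x\|\le\kappa]\big)^2,\qquad (v_i^Tx)^2-8\kappa\le s_i(x)\le\|v_i\|^2\le4 .
$$

In a fresh block $s_i(x)\le\kappa^2$, so false alarms are bounded as before. Each probe loses at most $\hat\Delta_i(x)+4\kappa\le\eta/w_i(x)$. Since the inspection continues with probability $w_i(x)$, (14) follows.

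Partition the unit ball into at most $(5/\kappa)^d$ cells of diameter at most $\kappa$. Call $x$ *rare* if its cell has probability below $\kappa(\kappa/5)^d$. The rare points have total probability at most $\kappa$. If $x$ is not rare and $C_0$ is large, at least $2^{J+1}L$ covariates within distance $\kappa$ of $x$ arrive in time, with probability at least $5/6$. A choice of $j$ with $200\cdot2^{-j}\le s_i(x)$ then leads to an alarm with probability at least $2/3-1/6=1/2$.

In a hidden block, (15) shows that the arms with $\hat D_i=0$ contribute at most $\rho_0/8$ to $\rho$. Therefore

$$
\sum_{i:\hat D_i\ge1}\mathbb E\big[w_i(X)s_i(X)\mathbf 1\{X\text{ not rare},\ s_i(X)\ge s_0\}\big]\ge\rho-\frac{\rho_0}8-K(12\kappa+s_0)\ge\frac\rho2 .
$$

As in Step 3, an inspection now raises an alarm with probability at least $\rho/(1600\hat H)$. Thus (16) holds, and (8) follows with $H_n'$ in place of $H_n$ and with the new value of $\tau$. ∎

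### D. Proof of Theorem 3

The policy $\hat\pi$ never uses the reward from an ordinary round whose covariate is a close call. We may therefore hand these rounds to an auxiliary rule without affecting anything else that $\hat\pi$ does. The regret in all other rounds is at most $\tilde R$. By (7) and the definition of $\ell$, the number $N$ of rounds handed over satisfies

$$
\mathbb EN\le\zeta n+\tilde R/\eta .
$$

Fix a $(1/n)$-net of the unit ball with at most $(3n)^d$ points. Let $\mathcal T_S$ be the set of sequences with at most $S$ pieces whose coefficient vectors lie in the net. Then $\ln|\mathcal T_S|\le CSKd\ln n$. Some $\theta^*\in\mathcal T_S$ is within $1/n$ of the true sequence, for every arm and round.

*Part (a).* Choose $\eta$ so that $(M\eta)^\alpha=\zeta:=\lambda/(4K^2d\ln^2n)$. Then (7) holds and $W\le W_1^{C_\alpha}$.

The auxiliary rule is the algorithm Exp4 of Auer et al. (2002), restarted on a doubling schedule. For any fixed sequence of $N$ reward vectors in $[0,1]^K$ and fixed advice from $\mathcal M\ge2$ experts, its expected total reward is within $C\sqrt{NK\ln\mathcal M}$ of that of every expert. We take as experts the greedy rules of the sequences in $\mathcal T_S$. Rewards are clipped at $\pm(1+2\sqrt{\ln n})$ and rescaled to $[0,1]$.

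Condition on all covariates, all noise variables and the randomization of $\hat\pi$. The rounds handed over and their reward vectors are then fixed, so the guarantee applies. Clipping changes each mean reward by at most $n^{-2}$, and the expert corresponding to $\theta^*$ loses at most $2/n$ per round. Taking expectations, the regret in these rounds is at most

$$
C+C\sqrt{K^2dS\ln^2n\,(\zeta n+\tilde R/\eta)}\ \le\ C\sqrt{Sn}+C\tilde R+\frac{CK^2dS\ln^2n}\eta .
$$

Together with (8), this proves (a).

*Part (b).* We may take $\alpha=1$. Choose $\eta=\lambda/(4M)$, so that (7) holds. Put a prior on sequences by choosing $S'$ uniformly from $\{1,\dots,n\}$ and then a uniform element of $\mathcal T_{S'}$. Let $\tilde\theta_t$ be the posterior mean of the configuration at time $t$, given all earlier observations. The auxiliary rule is greedy for $\tilde\theta_t$.

Let $\phi_t$ be the true conditional distribution of $Y_t$ given the past, $X_t$ and $\pi_t$, and let $\tilde\phi_t$ be the posterior predictive distribution. Bounding the mixture likelihood from below by its term for $\theta^*$, we get

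$$
\sum_t\mathbb E\,\mathcal K(\phi_t,\tilde\phi_t)\le\ln(n|\mathcal T_S|)+\frac1{2n}.
$$

The distribution $\tilde\phi_t$ is a mixture of unit-variance normals with means in $[-1,1]$. It is therefore sub-Gaussian with variance parameter 2. The variational inequality used for (5) shows that the squared difference between the means of $\phi_t$ and $\tilde\phi_t$ is at most $4\mathcal K(\phi_t,\tilde\phi_t)$. Hence

$$
\sum_t\mathbb E\big((\tilde\theta_{t,\pi_t}-\theta_{t,\pi_t})^TX_t\big)^2\le CSKd\ln n. \tag{20}
$$

Since $H_n=0$, an accurate block contains no inspection. In such a block arm $i$ is pulled whenever $g_i(\hat\theta,X_t)\ge\eta/2$, and $\bar Q_i\succeq(3\lambda/4)I$ for all $i$. Put $\delta_t=\max_i\|\tilde\theta_{t,i}-\theta_{t,i}\|$, which is determined by the past. By (20),

$$
\mathbb E\sum_{t\text{ in accurate blocks}}\delta_t^2\le\frac{CSKd\ln n}{\lambda}.
$$

The auxiliary rule loses at most $2\delta_t$ in round $t$, and it errs only if $g(\theta_t,X_t)\le2\delta_t$. By (B′), its conditional expected loss is at most $4M\delta_t^2$. The remaining rounds of accurate blocks have no loss. All other blocks are covered by (19) and the failure bound of Step 1. Since $W=4KdM/\lambda^2$, the total regret is at most $S(KdM/\lambda)^C\ln n$. ∎
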